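# Hard Times for Equivariant Models: An Exponential Separation Between Constrained and Relaxed Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Equivariant networks sometimes train better when their constraints are lifted and later restored. Could tuning always achieve the same gain? We prove that it cannot. We construct exactly $S_n$-invariant tasks that a small equivariant network fits perfectly. Training through equivariant networks of size up to $2^{cn}$ stays at chance on these tasks for $2^{cn}$ steps, even if the gradient noise is only $2^{-cn}$. This holds for every depth, activation, hidden representation, initialization and optimizer. In contrast, a randomly initialized two-layer ReLU MLP reaches zero loss in three gradient steps, and its projection onto the equivariant subspace also has zero loss. The obstacle extends well beyond $S_n$. For every transitive group $G\le S_n$, the worst-case cost of equivariance lies between $|G|^{c/\log^3 n}$ and $|G|$, up to factors polynomial in $n$. For every finite group, an architecture that confuses even two orbits faces an exponential obstacle on targets that it can express.

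## 1 Introduction

*Now, what I want is Symmetry. Teach these weights nothing but Symmetry. Plant nothing else, and root out everything else...*

Building a symmetry into a network shrinks the search space, and one might expect this to help training. Yet several methods improve equivariant models by breaking the symmetry during training and restoring it at the end [1, 2]. Other work traces training difficulties to the optimizer and its learning rates [3, 4].

Xie and Smidt [5] asked whether the constraints are a fundamental obstacle or only call for different tuning. Under a codimension-one condition, they proved that a hidden parameter symmetry forces a second local minimum. They also observed a relaxed network escaping such a minimum. This leaves open whether restarts, more channels, more layers or other hidden representations would do equally well.

We therefore study the strongest form of their question: **Is there an exactly symmetric task, with a small equivariant solution, that relaxed training solves and no efficient equivariant training solves?** We show that there is, and that the gap is exponential. To our knowledge, no superpolynomial gap of this kind was known.

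Section 2 defines the networks and training procedures. Section 3 states the results, and Section 4 constructs the tasks. Appendix A discusses earlier work, and Appendix B contains the proofs. There are three main conclusions:

- Relaxing and then projecting can save exponential time, even against the best equivariant architecture and optimizer.
- Switching between small hidden representations during training does not remove the obstacle.
- Every sufficiently large transitive group has such an obstacle. Its source is a failure to separate orbits, which matters even when the target never needs to separate them.

## 2 Background

### 2.1 Equivariant networks

We use a broad definition so that the lower bounds cover many architectures. Let a finite group $G$ permute the input coordinates.

**Definition 2.1 (Equivariant network).** The neurons form layers, each a finite $G$-set. The first layer consists of the input coordinates. The last is a single output neuron. Each non-input neuron $\nu$ computes a function of a multiset,
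$$\nu(x)=\psi_\nu\big(\{\!\{(W_{\nu\mu},\mu(x)):\mu\text{ in an earlier layer}\}\!\}\big),$$
where $\psi_{g\nu}=\psi_\nu$ and $W_{g\nu,g\mu}=W_{\nu\mu}$ for all $g\in G$. The functions $\psi_\nu$ are arbitrary, and weights and values may be vectors. The *size* is the number of non-input neurons.

By induction, $(g\nu)(gx)=\nu(x)$. The definition includes every network built from permutation representations, as in [5]. It also includes pooling, attention, normalization and tensor products of such layers.

The gradient with respect to the shared parameters is computed by an equivariant network of the same size: append to each weight and value its derivative. The same applies to higher derivatives.

### 2.2 Training

A *task* is a $G$-invariant distribution of pairs $(x,y)$ with $y=\pm1$. We use the hinge loss $\mathbb E\max(0,1-yf(x))$ and write $\sigma$ for the ReLU.

**Definition 2.2 (Equivariant learner).** A *query* is a vector-valued function $\phi(x,y)$ with $\|\phi\|\le1$. An *equivariant learner with budget $S$* adaptively chooses at most $S$ queries, each computed by an equivariant network of size at most $S$. For each it receives
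$$\mathbb E\,\phi(x,y)+\mathcal N(0,S^{-2}I).$$
It then outputs an arbitrary classifier.

This is the usual model of clipped, noisy population gradients [6]. It allows momentum, Adam, second-order methods and restarts. The learner may change the loss and the architecture at every step, and may compute without limit between steps.

### 2.3 Independent cycles

**Definition 2.3.** Let $p$ be prime. A group $G\le S_n$ has *$k$ independent $p$-cycles* if there are disjoint nonempty sets $\Delta_{\ell,h}\subset[n]$, for $\ell\in[k]$ and $h\in\mathbb F_p$, with the following property. For every $\rho\in\mathbb F_p^k$, some $g\in G$ satisfies
$$g\Delta_{\ell,h}=\Delta_{\ell,h+\rho_\ell}\quad\text{for all }\ell,h.$$
If $p=2$ and the sets are single points, we call the cycles *independent swaps*.

For example, $S_n$ has $\lfloor n/2\rfloor$ independent swaps, and $A_n$ has $\lfloor n/2\rfloor-1$.

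## 3 The cost of equivariance in training

Below, $c$ and $C$ denote positive absolute constants unless stated otherwise.

### 3.1 Relaxation can save exponential time

An equivariant model learns about the data only through functions that its architecture can compute. The data may contain invariant information that no small equivariant network can read. That information can be unnecessary for expressing the target and still essential for finding it.

**Theorem 3.1 (Exponential separation).** Let $G\le S_n$ have $k\ge C$ independent swaps. There is a finite family of tasks $(D_s)$, whose inputs are tuples of tensors over $[n]$ of order at most six and total dimension at most $n^C$, with these properties.

1. **An equivariant solution exists.** For each $s$, an equivariant two-layer ReLU network with $O(k)$ neurons has zero loss.
2. **Equivariant training fails.** For uniformly random $s$, every equivariant learner with budget $2^{ck}$ has expected classification error at least $\frac12-C/k$.
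3. **Relaxed training succeeds.** Consider a two-layer ReLU MLP with i.i.d. Gaussian first-layer weights and random-sign output weights. Train all weights by gradient descent with a constant step size. There is a choice of width at most $n^C$, initial scales and step size such that, for every $s$, the loss is zero after three steps with probability at least $1-C/k$. On this event, projecting each first-layer weight vector orthogonally onto the $G$-fixed subspace gives an equivariant network with zero loss.

Part 3 also holds with minibatches of size $n^C$, and with the clipping and noise of Definition 2.2 for $S=n^C$.

For $G=S_n$ the lower bound is $2^{\Omega(n)}$. The same holds for graphs if the MLP is preceded by one fixed equivariant layer.

**Corollary 3.2 (Graphs).** For $G=S_n$, Theorem 3.1 holds for graphs on $n$ nodes with global, node and edge features. In part 3, the MLP follows one parameter-free tensor product layer.

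### 3.2 Which groups create an obstacle

We next allow arbitrary architectures on both sides and ask how the gap depends on the group.

**Theorem 3.3 (All large transitive groups).** Let $G\le S_n$ be transitive with $\log|G|\ge C\log^3n$. There is a family of tasks in dimension at most $n^C$, each fitted with zero loss by an equivariant network of size $O(n)$, such that:

1. On a uniformly random task, every equivariant learner with budget $|G|^{c/\log^3n}$ has expected error at least $1/3$.
2. One gradient of a fixed unconstrained ReLU network of size $n^C$, known to accuracy $n^{-C}$, determines the target.

The following simple observation limits the possible gap.

**Proposition 3.4 (Converse).** Let $\phi$ be a query computed by an unconstrained network of size $M$. An equivariant network of size $|G|M+1$ computes a query with the same mean on every task. If some equivariant network of size $M'$ separates all orbits, then size $M'+1$ also suffices.

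So for transitive groups, the worst-case cost is quasipolynomial in $n$ exactly when $|G|$ is. For the group generated by $k$ disjoint transpositions, the cost is $|G|^{\Theta(1)}$. For $S_n$ acting on sets of vectors there is no superpolynomial gap, because $n+1$ neurons can output the sorted list.

### 3.3 Which architectures create an obstacle

Practical architectures often confuse quite small inputs. For instance, message passing cannot tell a hexagon from two triangles. One such pair is enough.

**Theorem 3.5 (Any confused pair).** Fix a finite group $G$, an orthogonal representation $X$, and points $u_+,u_-\in X$ in different orbits. For every large $m\equiv2\pmod4$ there are tasks on $X\oplus\mathbb R^{O(m)}$, with trivial action on the second summand, such that the following holds with $m$ in place of $n$ and $k$.

Parts 1 and 3 of Theorem 3.1 hold. Part 2 holds for learners using invariant queries of any size that satisfy
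$$\phi(u_+,x',y)=\phi(u_-,x',y)\quad\text{for all }x',y.$$
The constants may depend on $G$, $X$ and $u_\pm$.

## 4 The tasks

The label is a secret parity. A rare side input leaks the secret through a bit that equivariant networks cannot read.

Let $m\equiv2\pmod 4$ be large. Fix a cubic graph $(V,E)$ on $m$ vertices in which every set $U$ with $|U|\le m/2$ has at least $|U|/6$ boundary edges. Such graphs exist for all large even $m$ [7], and they are connected. Orient the edges, and let $o(j,e)=\pm1$ be the signed incidences.

### 4.1 Hiding a bit

A *carrier* is a pair of $G$-invariant distributions $\mu_+,\mu_-$ on a representation $Y$. We use two carriers.

**The pair carrier.** For Theorem 3.5, let $Y=X\oplus\mathbb R$, and let $\mu_\pm$ be uniform on the orbit of $(u_\pm,1)$.

**The CFI carrier.** This is a randomly placed version of the Cai–Fürer–Immerman construction [8]. Suppose $G$ has $3m=2|E|$ independent $p$-cycles. Reserve two cycles for each edge $e$. A *placement* picks one of the two, independently and uniformly for each edge. Call the chosen cycle $(\Delta_{e,h})_h$.

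For $\xi\in\mathbb F_p^V$, let $u_\xi$ consist of one tensor of order six for each vertex $j$. If $e_1,e_2,e_3$ are the edges at $j$, this tensor is the indicator of
$$\bigcup_{h\in\mathbb F_p^3:\ \sum_i o(j,e_i)h_i=\xi_j}\ \prod_{i=1}^3\big(\Delta_{e_i,h_i}\times\Delta_{e_i,h_i+1}\big).$$
Let $\mu_+$ be the law of $gu_\xi$ for a random placement, uniform $g\in G$, and uniform $\xi$ with $\sum_j\xi_j=0$. Define $\mu_-$ in the same way with $\sum_j\xi_j=1$.

### 4.2 The distribution

Let $\Omega$ consist of the edges $e\in E$ and the ordered pairs $(i,i')$ of distinct points of $[n]$. Define test vectors in $\mathbb R^E\oplus\mathbb R^n$ by $t_e=\mathbf e_e$ and $t_{(i,i')}=\mathbf e_i-\mathbf e_{i'}$. For the pair carrier, omit $\mathbb R^n$ and the ordered pairs. An input is
$$x=(x_0,x_v,x_\alpha,x_\beta,x_r,x_w)\in\mathbb R\oplus\mathbb R^{V\times\{1,2\}}\oplus(\mathbb R^E\oplus\mathbb R^n)\oplus\mathbb R^\Omega\oplus\mathbb R^V\oplus Y.$$
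The group fixes the index sets $V$ and $E$ pointwise. Let $L$ be a sufficiently large fixed power of $n$, or of $m$ for the pair carrier.

The secret is $s\in\{1,2\}^V$. To sample from $D_s$, draw $z$ uniformly from $\{\pm1\}^{V\times\{1,2\}}$ and set
$$y=\chi_s(z)=\prod_{j\in V}z_{j,s_j},\qquad x_0=L^4,\qquad x_v=L^3z.$$
The other four blocks form the *side input*, which is zero with probability $1-1/m$. Otherwise we choose uniformly among the *lessons* below, and write $\pi$ for the overall probability of each. The signs $\varepsilon,\varepsilon_i$ are independent and uniform. Unlisted side blocks are zero.

**Type I.** For each $\omega\in\Omega$:
$$x_\alpha=L^5\varepsilon\,t_\omega,\qquad x_\beta=\tfrac{2L^2}{\pi}\,y\varepsilon\,\mathbf e_\omega .$$

**Type II.** For each instruction $(\omega_1,\omega_2,\omega_3;d)$:
$$x_\beta=L^3\sum_{i=1}^3\varepsilon_i\mathbf e_{\omega_i},\qquad (x_r,x_w)=-\tfrac{4L^2}{\pi}\,y\varepsilon_1\varepsilon_2\varepsilon_3\,d.$$

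- Each vertex $j$ gives an instruction, consisting of its three edges and $d=(\mathbf e_j,0)$. For one fixed vertex $j_0$, we delete the third term of $x_\beta$ and set $x_\alpha=L^{9/2}\varepsilon_3t_{\omega_3}$.
- For the CFI carrier, each triple of ordered pairs also gives an instruction. Here $d\in Y$ has entry $1/4$ at position $(\omega_1,\omega_2,\omega_3)$ of each tensor, and zeros elsewhere.

**Type III.** For each $j\in V$, put $b=\varepsilon yz_{j,s_j}$, draw $u\sim\mu_b$, and set
$$x_r=L^3\varepsilon\,\mathbf e_j,\qquad x_w=\begin{cases}L^3u&\text{(CFI carrier)},\\ L^5u&\text{(pair carrier)}.\end{cases}$$

The group permutes the lessons of types I and II and preserves $\mu_\pm$. Hence $D_s$ is exactly invariant.

### 4.3 Why relaxation works

The initial weights of an unconstrained neuron put the points of $[n]$ in a random order. The first step records this order as signs. The second step multiplies the signs in triples, after which the neuron can detect $b$. The third step uses $b$ to write the secret into the weights on $x_v$. These weights are invariant and dominate the others, so projection preserves the solution.

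## 5 Conclusion

In the worst case, equivariance is a fundamental obstacle to optimization. It can turn three gradient steps into exponentially many, although the data are exactly symmetric and the solution found is equivariant.

The tasks are engineered, and we do not claim that this mechanism explains the gains seen on benchmarks. The lower bounds assume a small amount of gradient noise. Some such assumption is necessary, since exact gradients on single examples can simulate Gaussian elimination [6]. It remains open to narrow the $\log^3n$ gap, to obtain Theorem 3.3 with a plain MLP, and to treat continuous groups.

## References

[1] S. Pertigkiozoglou, E. Chatzipantazis, S. Trivedi, K. Daniilidis. Improving equivariant model training via constraint relaxation. NeurIPS 2024.

[2] H. Michaeli, H. Maron, D. Soudry. Positional encoding is all you need for scalable equivariance constraint relaxation. arXiv:2611.05041.

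[3] T.-M. Stupariu, A. Manolache. How the optimizer shapes learned solutions in equivariant neural networks. arXiv:2605.27662.

[4] A. Manolache, M. Niepert. Equivariance breaks the learning rate. arXiv:2609.08381.

[5] Y. Xie, T. Smidt. A tale of two symmetries: exploring the loss landscape of equivariant models. NeurIPS 2025.

[6] E. Abbe, C. Sandon. On the universality of deep learning. NeurIPS 2020.

[7] B. Bollobás. The isoperimetric number of random regular graphs. European J. Combin. 9, 1988.

[8] J.-Y. Cai, M. Fürer, N. Immerman. An optimal lower bound on the number of variables for graph identification. Combinatorica 12, 1992.

[9] O. Nordenfors, F. Ohlsson, A. Flinth. Optimization dynamics of equivariant and augmented neural networks. arXiv:2303.13458.

[10] B. Kiani, T. Le, H. Lawrence, S. Jegelka, M. Weber. On the hardness of learning under symmetries. ICLR 2024.

[11] H. Maron, E. Fetaya, N. Segol, Y. Lipman. On the universality of invariant networks. ICML 2019.

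[12] Y. Chen, T. Qin, X. Tian, F. He, D. Tao. Drawback of enforcing equivariance and its compensation via the lens of expressive power. arXiv:2512.09673.

[13] The cost of symmetry: universality and hardness for permutation-invariant neural networks. arXiv:2612.30403.

[14] M. Anderson, A. Dawar. On symmetric circuits and fixed-point logics. Theory Comput. Syst. 60, 2017.

[15] A. Dawar, G. Wilsenach. Symmetric arithmetic circuits. arXiv:2002.06451.

[16] A. Atserias, A. Bulatov, A. Dawar. Affine systems of equations and counting infinitary logic. Theoret. Comput. Sci. 410, 2009.

[17] A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour, S. Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. STOC 1994.

[18] A. Daniely, E. Malach. Learning parities with neural networks. NeurIPS 2020.

[19] E. Abbe, E. Boix-Adserà. On the non-universality of deep learning: quantifying the cost of symmetry. NeurIPS 2022.

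[20] R. Abboud, İ. Ceylan, M. Grohe, T. Lukasiewicz. The surprising power of graph neural networks with random node initialization. IJCAI 2021.

[21] A. Maróti. On the orders of primitive groups. J. Algebra 258, 2002.

## A Other related works

Nordenfors et al. [9] show that a stable point of equivariant training can be unstable under augmented training. Like [5], this is a local statement about a fixed architecture. Kiani et al. [10] prove query lower bounds for invariant targets. Those bounds apply to unconstrained learners too, so they give no separation. The cost of *representing* functions equivariantly is studied in [11, 12, 13]. Our targets have equivariant representations of linear size.

Several ingredients are borrowed. The carrier comes from [8] and its version over abelian groups [16]. Lemma B.1 adapts the bijection arguments for symmetric circuits [14, 15]. We use random placement in place of their support theorems, which lets us treat general groups. Lemma B.3 is the standard parity argument [6, 17].

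Input distributions that leak a parity to gradient descent appear in [18]. The correlation of sign-weighted neurons with parity is used in [19]. Random node identifiers are known to increase expressivity [20], and the Gaussian initialization plays a similar role here.

## B Proofs

### B.1 Equivariant learners fail

Call a vector $\lambda$ *nearly constant* if more than three quarters of its entries share one value. Write $\operatorname{maj}(\lambda)$ for that value.

**Lemma B.1.** Let $\Gamma\le G$, let $J$ be a finite set with $|J|>4$, and let $\partial:\Gamma\to\mathbb F_p^J$ be a homomorphism onto the vectors with sum zero. Let $(x_\xi)_{\xi\in\mathbb F_p^J}$ be inputs with $\gamma x_\xi=x_{\xi+\partial\gamma}$. Suppose each $\Gamma$-orbit of input coordinates depends on at most one entry of $\xi$.

For each non-input neuron $\nu$ of an equivariant network, let $\Gamma_\nu$ be its stabilizer in $\Gamma$ and put $C_\nu=(\partial\Gamma_\nu)^\perp$. If every vector in every $C_\nu$ is nearly constant, then the network has the same output on all $x_\xi$.

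*Proof.* For an orbit of input neurons that depends at most on $\xi_j$, put $C_\nu=\operatorname{span}(\mathbf 1,\mathbf e_j)$. Now every $C_\nu$ consists of nearly constant vectors. It also depends only on the orbit $\Gamma\nu$, since the target of $\partial$ is abelian.

The sum of two nearly constant vectors equals the sum of their majority values on more than half of $J$. Hence the majority value is a well-defined linear functional on $C_\nu+C_\mu$ for any two neurons.

Call $\delta\in\mathbb F_p^J$ *hidden from $\nu$* if $\langle\lambda,\delta\rangle=\operatorname{maj}(\lambda)$ for all $\lambda\in C_\nu$. By linearity, any two neurons have a common hidden vector. Two vectors hidden from $\nu$ differ by an element of $C_\nu^\perp$.

We claim that $\nu(x_{\xi+\delta})=\nu(x_\xi)$ for all $\xi$ whenever $\delta$ is hidden from $\nu$. For an input neuron this holds because $\delta_j=\operatorname{maj}(\mathbf e_j)=0$.

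Let $\nu$ be a later neuron, and let $O$ be a $\Gamma$-orbit of earlier neurons. Choose $\delta'$ hidden from both $\nu$ and $O$. Choose $\gamma\in\Gamma_\nu$ with $\partial\gamma=\delta-\delta'$. For $\mu\in O$, equivariance and induction give
$$(\gamma\mu)(x_{\xi+\delta})=\mu(x_{\xi+\delta'})=\mu(x_\xi),\qquad W_{\nu,\gamma\mu}=W_{\nu\mu}.$$
So each orbit contributes the same multiset to $\nu$ on both inputs, which proves the claim.

For the output neuron, $C_\nu$ consists of the constant vectors. Every $\delta$ with sum one is therefore hidden from it, and these vectors generate $\mathbb F_p^J$. ∎

We will use the following consequence of expansion.

> **(E)** Let $0<t\le1/4$. If no level set of a function on $V$ has more than $(1-t)m$ vertices, then the function changes value across at least $tm/6$ edges.

To see this, collect level sets in decreasing order of size until their union has at least $tm$ vertices. The union or its complement then has size between $tm$ and $m/2$.

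**Lemma B.2.** Let $\phi$ be a query computed by an equivariant network of size at most $S$. Fix $y$, and fix $G$-invariant values for all input blocks except $x_w=L^3u$. For the CFI carrier,
$$\|\mathbb E_{u\sim\mu_+}\phi-\mathbb E_{u\sim\mu_-}\phi\|\le2S\,2^{-m/24}.$$

*Proof.* By invariance we may omit the random $g$. Let $\Gamma\le G$ be the group of elements that shift the $3m$ cycles as in Definition 2.3. Let $\rho:\Gamma\to\mathbb F_p^{3m}$ be the surjective homomorphism that records the shifts.

For a given placement, $\gamma u_\xi=u_{\xi+\partial\gamma}$ with
$$(\partial\gamma)_j=\sum_{e\ni j}o(j,e)\rho(\gamma)_e,$$
where the coordinate $e$ refers to the chosen cycle. The graph is connected, so $\partial$ maps onto the vectors with sum zero. Tensor $j$ depends only on $\xi_j$.

Let $\mathcal A$ be the union of the spaces $\rho(\Gamma_\nu)^\perp$ over all non-input neurons. Each space is constant along $\Gamma\nu$ and has at most $|\Gamma\nu|$ elements. Thus $|\mathcal A|\le S$. The set $\mathcal A$ does not depend on the placement.

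Suppose some $\lambda\in C_\nu$ is not nearly constant. Put the differences of $\lambda$ across the oriented edges on the chosen cycles, and zeros on the other cycles. The resulting vector lies in $\mathcal A$. By (E) it has at least $m/24$ nonzero entries, all on chosen cycles.

A fixed vector with that many nonzero entries is supported on the chosen cycles with probability at most $2^{-m/24}$. So Lemma B.1 applies except with probability at most $S2^{-m/24}$. ∎

**Lemma B.3.** Consider a learner with $S$ queries and noise $\mathcal N(0,S^{-2}I)$. Suppose that for each query, and all $z,y,\varepsilon,j$, replacing $\mu_-$ by $\mu_+$ in a type III lesson changes the mean by at most $\zeta$ in norm. For uniform $s$, its expected error is at least
$$\big(1-\tfrac1m\big)\Big(\tfrac12-2^{-m/2}-S^{3/2}\big(2^{-m/2}+\zeta\big)\Big).$$

*Proof.* Let $\bar\phi(z,y)$ be the mean of $\phi$ over the side input when type III lessons always use $\mu_+$. This function does not depend on $s$. Write $\bar\phi=\phi_0(z)+y\phi_1(z)$, so that $\|\phi_1\|\le1$. Then
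$$\|\mathbb E_{D_s}\phi-\mathbb E\phi_0\|\le\|\mathbb E[\chi_s\phi_1]\|+\zeta .$$
The $2^m$ functions $\chi_s$ are orthonormal. By Bessel's inequality, the square of the right side averages to at most $2(2^{-m}+\zeta^2)$ over $s$.

Let $P_s$ be the law of the learner's transcript under $D_s$. Let $P_0$ be its law when each query is answered by $\mathbb E\phi_0$ plus noise. The chain rule for relative entropy gives
$$\mathbb E_s\,\mathrm{KL}(P_0\|P_s)\le S^3(2^{-m}+\zeta^2).$$
By Pinsker's inequality, the mean total variation distance is at most $S^{3/2}(2^{-m/2}+\zeta)$.

Under $P_0$ the classifier is independent of $s$. By Bessel's inequality, its mean correlation with $\chi_s$ on examples with zero side input is at most $2^{-m/2}$. These examples have probability $1-1/m$. ∎

In particular, for large $m$,
$$S\le2^{m/400}\ \text{ and }\ \zeta\le2S\,2^{-m/144}\quad\Longrightarrow\quad\text{expected error}\ge\tfrac12-\tfrac1m.\tag{1}$$

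### B.2 Relaxed training succeeds

We treat the pair carrier and the CFI carrier built from swaps together. In this subsection, $O(\cdot)$ hides factors polynomial in $n$ (or in $m$ for the pair carrier) that do not depend on $L$. For example, $1/\pi=O(1)$ and $\|x\|=O(L^5)$.

Set $N=m^8$ and $\eta=L^{-11/2}$, and let
$$f(x)=\sum_{i=1}^Na_i\,\sigma(W_i\cdot x).$$
Initially $W_i\sim\mathcal N(0,\eta^2I)$ and $a_i=\pm1$ uniformly, all independently. The step size is $\eta$.

**Lemma B.4.** With probability at least $1-1/m$ over the initialization, the following holds. After three gradient steps, each with an arbitrary gradient error of norm at most $1/L$, both $f$ and its projection have margin greater than one on the whole support of $D_s$.

*Proof.* **Initialization.** Fix a neuron and write $\theta=W_i/\eta=(\theta_0,v,\alpha,\beta,r,w)$. Let $a$ be its initial output weight.

With probability at least $1-1/(2m)$, every neuron initially has $\|\theta\|=O(1)$, and each of the following has magnitude at least an inverse polynomial independent of $L$:

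- the weight $\theta_0$ and every $\alpha\cdot t_\omega$;
- for the pair carrier, every $w\cdot u+h$ with $h\in\{0,\pm1\}$ and $u$ in the support of $\mu_\pm$.

Indeed, these are polynomially many Gaussian variables of variance at least one. We work on this event.

Put $\tau_\omega=\operatorname{sign}(\alpha(0)\cdot t_\omega)$, and note that $\tau_{(i,i')}=-\tau_{(i',i)}$. Define
$$r^*_j=\prod_{e\ni j}\tau_e\quad(j\ne j_0),\qquad r^*_{j_0}=a\prod_{e\ni j_0}\tau_e .$$
For the CFI carrier, let $w^*$ have entry $\tau_{\omega_1}\tau_{\omega_2}\tau_{\omega_3}/4$ at position $(\omega_1,\omega_2,\omega_3)$ of each tensor, and put $K(u)=w^*\cdot u$. For the pair carrier, put $w^*=0$ and $K(u)=w(0)\cdot u$. Finally, let
$$F=\mathbb E\big[b\varepsilon\,\mathbf 1\{K(u)+\varepsilon>0\}\big],$$
where $b,\varepsilon$ are independent uniform signs and $u\sim\mu_b$.

**The neuron detects the bit.** For the CFI carrier, let $\omega_e$ be the ordered pair $(g\Delta_{e,0},g\Delta_{e,1})$. The four nonzero entries of each tensor contribute equally, so
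$$K(gu_\xi)=\sum_{j\in V}(-1)^{\xi_j}\prod_{e\ni j}\tau_{\omega_e}.$$
Each edge occurs twice. The $m$ summands are therefore uniform signs conditioned on having product $b$. Hence $K$ is even, and
$$F=2^{-m-1}\sum_{h\le m/2}(-1)^h\binom{m+1}{h}=(-1)^{m/2}\,2^{-m-1}\binom m{m/2}.$$

For the pair carrier,
$$F=\tfrac14\big(\mu_+\{|K|<1\}-\mu_-\{|K|<1\}\big).$$
As a function of $w(0)$, this is piecewise constant. It jumps across the hyperplane $w(0)\cdot(u_+,1)=1$, because no other vector in either support equals $\pm(u_+,1)$. So $\mathbb E|F|$ is a positive constant.

In both cases $\mathbb E|F|\ge1/(4m)$ for large $m$, and $F$ is independent of $(a,r^*)$.

**The trajectory.** We claim that for $t\le3$ the output weight is $a+O(\eta)$ and, up to errors $O(L^{-1/2})$,
$$\begin{aligned}
(\theta_0,\alpha)(t)&=(\theta_0,\alpha)(0),\\
\beta(t)&=\beta(0)+t\,aL^2\tau,\\
(r,w)(t)&=(r,w)(0)+\max(t-1,0)\,L^2(r^*,w^*),\\
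v(t)&=v(0)+\mathbf 1\{t=3\}\,\pi L^3aF\sum_jr_j^*\,\mathbf e_{j,s_j}.
\end{aligned}\tag{2}$$

Assume this for all neurons at a time $t\le2$. Then $\theta\cdot x=O(L^5)$ on the support, so $|f|=O(L^{-1/2})<1$ and the hinge loss is in its linear region. The output weight changes by $O(\eta)$. Its accumulated drift changes the first-layer gradient by $O(\eta L^5)=O(L^{-1/2})$. Thus
$$\theta(t+1)=\theta(t)+a\,\mathbb E\big[yx\,\mathbf 1\{\theta(t)\cdot x>0\}\big]+O(L^{-1/2}).\tag{3}$$

The table gives a quantity with the same sign as $\theta(t)\cdot x$. In each case the deciding term exceeds the remainder by a factor $L^{1/2}/O(1)$.

| Example | Time | Sign of $\theta\cdot x$ | Deciding order |
|---|---|---|---|
| zero side input | $0,1,2$ | $\theta_0(0)$ | $L^4$ |
| I | $0,1,2$ | $\varepsilon\tau_\omega$ | $L^5$ |
| II, except $j_0$ | $0$ | $\theta_0(0)$ | $L^4$ |
| II, except $j_0$ | $1,2$ | $a\sum_i\varepsilon_i\tau_{\omega_i}$ | $L^5$ |
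| II, at $j_0$ | $0$ | $\varepsilon_3\tau_{\omega_3}$ | $L^{9/2}$ |
| II, at $j_0$ | $1,2$ | $a\varepsilon_1\tau_{\omega_1}+a\varepsilon_2\tau_{\omega_2}+\varepsilon_3\tau_{\omega_3}$ | $L^5$, or $L^{9/2}$ if the first two terms cancel |
| III, CFI | $0,1$ | $\theta_0(0)$ | $L^4$ |
| III, pair | $0,1$ | $K(u)$ | $L^5$ |
| III | $2$ | $K(u)+\varepsilon r_j^*$ | $L^5$ |

Within each lesson, the activation depends only on the signs $\varepsilon,\varepsilon_i$ and on $u$. These are jointly independent of $y$, because $yz_{j,s_j}$ is independent of $y$. Since $\mathbb Ey=0$, the only blocks that can contribute to (3) are $x_v$ and those with an explicit factor $y$. We consider them in turn.

*Type I.* We have $\mathbb E[\varepsilon\mathbf 1\{\varepsilon\tau_\omega>0\}]=\tau_\omega/2$. So each step adds $aL^2\tau$ to $\beta$.

*Type II.* At time $0$ the activation does not depend on $\varepsilon_1$, so the contribution vanishes. At times $1$ and $2$ we use
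$$\mathbb E\Big[\varepsilon_1\varepsilon_2\varepsilon_3\,\mathbf 1\Big\{\sum_i\varepsilon_ib_i>0\Big\}\Big]=-\tfrac14b_1b_2b_3\qquad(b_i=\pm1).$$
Each instruction adds $L^2\tau_{\omega_1}\tau_{\omega_2}\tau_{\omega_3}d$, with an extra factor $a$ at $j_0$. The total is $L^2(r^*,w^*)$.

*The block $x_v$.* Except in the last row of the table, the activation is independent of $z$. For type III at times $0$ and $1$, this holds because $\varepsilon$ makes $b$ independent of $z$. Since $\mathbb E[yz]=0$, these rows contribute nothing.

In the last row, expand the conditional probability of activation as
$$h_0+h_1b+h_2\varepsilon+h_3b\varepsilon,\qquad h_3=r_j^*F.$$
Multiply by $yz$ and substitute $b=\varepsilon yz_{j,s_j}$. The first three terms have mean zero. The last has mean $r_j^*F\,\mathbf e_{j,s_j}$. This proves (2).

**The final network.** At time $3$, every input in the support satisfies
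$$\theta\cdot x=\pi L^6aF\sum_jr_j^*z_{j,s_j}+O(L^5).\tag{4}$$
The projection replaces $\theta\cdot x$ by the average of $\theta\cdot gx$ over $G$. The support is invariant and $G$ fixes $z$, so (4) also holds after projection. For both networks,
$$yf(x)=\pi L^{1/2}\sum_{i=1}^NX_i+O(L^{-1/2}),\qquad X_i=ya_i\,\sigma\Big(a_iF_i\sum_jr^*_{ij}z_{j,s_j}\Big),$$
where $a_i$ denotes the initial sign.

We now bound $\sum_iX_i$ under the unconditioned initialization. Since $(V,E)$ is connected, the vector $(\prod_{e\ni j}\tau_e)_j$ is uniform among sign vectors with product one. Hence $r^*$ is uniform on $\{\pm1\}^V$ and $a=\prod_jr_j^*$.

Condition on $F\neq0$ and put $\tilde r_j=a\operatorname{sign}(F)\,r_j^*z_{j,s_j}$. Since $m$ is even, $\tilde r$ is uniform and has product $ay$. Therefore $\mathbb EX_i=\kappa\,\mathbb E|F|$, where
$$\kappa=2^{-m}\sum_{h\le m/2}(-1)^h\binom mh(m-2h)=2^{1-m}\binom{m-2}{m/2-1}\ge\frac1{2m}.$$
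The sum is twice the coefficient of $T^{m/2-1}$ in $(1-T)^m/(1-T)^2$, and its sign is positive because $m\equiv2\pmod4$.

Thus $\mathbb EX_i\ge1/(8m^2)$ and $|X_i|\le m$. Apply Hoeffding's inequality and a union bound over the $2^m$ values of $(z_{j,s_j})_j$. Except with probability $2^me^{-m^2/512}$, we have $\sum_iX_i\ge N/(16m^2)$ for every $z$. For large $m$ and a sufficiently large polynomial $L$, this gives $yf(x)>1$ everywhere on the support. ∎

Per-example gradients have norm $O(L^5)$. By Chebyshev's inequality, fresh minibatches of size $L^{13}$ give errors at most $1/L$, except with probability $O(1/L)$. The same holds in the noise model of Definition 2.2 if we query the gradient divided by $L^6$ and take $S\ge L^8$.

### B.3 The main results

*Proof of Theorem 3.1.* Take the largest $m\equiv2\pmod4$ with $3m\le k$, and use the CFI carrier.

The label is a function of $\sum_jz_{j,s_j}$, which takes $m+1$ values. So $O(m)$ ReLU neurons compute it exactly, with $x_0$ supplying the biases. Their weights are $G$-fixed, which proves part 1. Part 2 follows from Lemma B.2 and (1). Part 3 follows from Lemma B.4. ∎

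*Proof of Corollary 3.2.* Take the largest $m\equiv2\pmod 4$ with $14m\le n$. Reserve two pairs of nodes for each edge and two quadruples for each vertex. A placement now picks one of each, independently and uniformly. Index each quadruple by the even-weight vectors $h\in\mathbb F_2^3$.

Replace tensor $j$ by six $n\times n$ edge-feature matrices $X^{j,1},\dots,X^{j,6}$. The fixed layer computes
$$\sum_{l=1}^nX_l^{j,1}\otimes\dots\otimes X_l^{j,6},$$
where $l$ indexes rows, and passes the other blocks through. Scalar coefficients are stored in $X^{j,1}$. In type II lessons, store the single nonzero entry of each tensor in a uniformly random row.

In type III lessons, let $J$ be the set of incidences $(j,e)$. Take $\xi\in\mathbb F_2^J$ uniform subject to $(-1)^{\sum\xi}=b$. For each node $h$ of the quadruple chosen for $j$, let row $h$ of $X^{j,2i-1}$ indicate the point $\Delta_{e_i,h_i+\xi_{j,e_i}}$. Let the same row of $X^{j,2i}$ indicate its partner. Then relabel all nodes uniformly at random. The fixed layer maps this invariant distribution to $D_s$, which gives parts 1 and 3.

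For part 2, let $\Gamma$ be the product of the swap groups of all reserved pairs and the translation groups of all reserved quadruples. A chosen swap adds one to both incidences of its edge. A chosen translation adds an even-weight vector to the incidences of its vertex. This is the setting of Lemma B.1.

Suppose $\lambda\in\mathbb F_2^J$ is nonconstant on the incidences of fewer than $m/144$ edges and vertices in total. Label each vertex by the value at its first incidence. The labels change across fewer than $m/48$ edges. By (E), more than $7m/8$ vertices share a label. So $\lambda$ is nearly constant.

Hence, if $\lambda$ is not nearly constant, the character $\gamma\mapsto\langle\lambda,\partial\gamma\rangle$ is nontrivial on at least $m/144$ factors of $\Gamma$, all of them chosen. The union bound in Lemma B.2 gives $\zeta\le2S\,2^{-m/144}$, and (1) applies. ∎

Theorem 3.3 needs a fact about permutation groups. Logarithms are in base two.

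**Lemma B.5.** Let $G\le S_n$ with $n\ge2$. Any $p$-subgroup $P$ yields at least $\log|P|/\log n$ independent $p$-cycles. If $G$ is transitive, then for some prime $p$ it has at least $c\log|G|/\log^3n$ independent $p$-cycles.

*Proof.* Maximal subgroups of $p$-groups have index $p$. So there is a chain of $P$-invariant partitions, from the orbits of $P$ down to singletons, in which every nonsingleton part splits into $p$ equal parts at each step. The chain has at most $\log_pn$ steps.

Let $P_t$ be the subgroup that preserves every part at level $t$. On the $p$ children of any part, it induces a cyclic group of order $1$ or $p$. Thus $P_t/P_{t+1}$ is a subspace of a power of $\mathbb F_p$. For some $t$, its dimension $k$ is at least $\log_p|P|/\log_pn$. A subspace of dimension $k$ projects onto some $k$ coordinates. These give $k$ independent $p$-cycles.

For the second claim we use Maróti's theorem [21]. A primitive group of degree $d$ has order less than $d^{1+\lfloor\log d\rfloor}$, or is one of four Mathieu groups, or lies between $A_l^r$ and $S_l\wr S_r$ with $d=\binom lh^r$. In every case, only $O(\log^2d)$ primes divide the orders of its composition factors other than the groups $A_l$, $l\ge5$.

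The same bound holds for transitive groups of degree $n$, by induction. Take a system of minimal blocks of size $d$. The kernel of the action on the blocks is a subdirect product of copies of a normal subgroup of a primitive group of degree $d$. Its composition factors therefore occur in that primitive group. The quotient is transitive of degree $n/d$, and $\log^2d+\log^2(n/d)\le\log^2n$.

Let $R$ be the largest order of a Sylow subgroup of $G$. The product of the orders of the non-alternating composition factors is at most $R^{O(\log^2n)}$. A factor $A_l$ has order at most $n^l$, and its Sylow $2$-subgroup has order at least $2^{l/3}$. So the alternating factors contribute at most $R^{3\log n}$. Hence $\log R\ge c\log|G|/\log^2n$, and the first claim applies. ∎

*Proof of Theorem 3.3.* Take the $k$ cycles from Lemma B.5, the largest $m\equiv2\pmod4$ with $3m\le k$, and the CFI carrier. The equivariant solution and the lower bound follow exactly as in Theorem 3.1.

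The bit $b$ can be computed from $u$ in polynomial time. The three index pairs of each tensor reveal the sets of its three cycles and their cyclic order. In each cycle, give the number zero to the set containing the smallest point. Any nonzero entry of tensor $j$ then gives a value $\xi'_j$. Renumbering a cycle changes the values at its two endpoints by opposite amounts. So $\sum_j\xi'_j=\sum_j\xi_j$, which determines $b$.

Consequently, an unconstrained ReLU network of polynomial size computes the feature $\Psi(x)$ that equals $\varepsilon bz$ on type III lessons and zero otherwise. Add a linear readout with zero weights. The negative gradient of the hinge loss with respect to the readout is
$$\mathbb E[y\Psi(x)]=\pi\sum_j\mathbf e_{j,s_j}.$$
This determines $s$ at accuracy $\pi/3$. ∎

*Proof of Proposition 3.4.* The average $|G|^{-1}\sum_g\phi(g^{-1}x,y)$ has the same mean as $\phi$ on every task. It is computed by $|G|$ copies of the network, permuted regularly by $G$, and one output neuron. It is also invariant in $x$. So it is a function of $y$ and the output of any network that separates orbits, and one further neuron computes it. ∎

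*Proof of Theorem 3.5.* Use the pair carrier. Multiply all inputs by $L^{-5}$, all weights by $L^{5/2}$ and the step size by $L^5$. This leaves the outputs along the trajectory unchanged, and changes the tolerated gradient error by a polynomial factor. Type III lessons now contain $gu_\pm$ unscaled.

Part 1 holds as before, and part 3 follows from Lemma B.4. The assumption on the queries gives $\zeta=0$, so part 2 follows from (1). ∎
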